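# Dilution Priors from Random Imaginary Data: Minimax Prediction Rates for Every Design in Normal Regression with Known Variance

Claude

*Autonomous unpublished manuscript*

**Summary:** When covariates are redundant, the usual multiplicity penalty $k\log(ep/k)$ for choosing $k$ of $p$ covariates can be far too large. Dilution priors were proposed to correct for this. We ask whether Bayesian model averaging can attain the minimax prediction risk $R_k(X)$ of the design $X$ actually observed. We work in normal regression with known variance, no intercept and squared error loss for the mean vector. For the standard priors the answer is negative. For every $k\ge3$ and arbitrarily large $p$, there is a design with $R_k(X)$ of order $k$ on which the posterior mean under every mixture of centred $g$-priors has worst-case risk of order at least $k\log p$. This holds for all model probabilities and all model-specific hyperpriors on $g$. The answer becomes positive when random imaginary data select the model and also centre the $g$-prior. We construct such a prior, unchanged by duplicating covariates, whose posterior attains $R_k(X)$ up to an absolute constant for every design and all $k\ge1$ at once. We also give model probabilities for ordinary $g$-priors that lose only an additive term of order $k\log g$, provided that $g\ge1$ is at least the squared signal-to-noise ratio.

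## 1 Introduction

Objective Bayesian variable selection rests on two choices. For the coefficients, the usual choice is the $g$-prior (Zellner 1986) or a mixture of $g$-priors (Liang et al. 2008, Bayarri et al. 2012). For the model space, it is a distribution that depends on the model only through its size (Scott and Berger 2010, Berger et al. 2026).

The second choice ignores the design. A large group of similar models receives much probability merely because it is large. George (1999, 2010) called for *dilution priors*, which share probability within such groups, and proposed several; see also Ma (2015) and Barbieri et al. (2021). We know of no optimality theorem for these proposals that covers all designs.

Prediction risk gives a precise way to pose the problem. A successful dilution prior should pay only for the multiplicity that the design really contains. Available guarantees are of order $k\log(ep/k)$, truncated at the rank of the design in the best cases (Rigollet and Tsybakov 2011, Martin et al. 2017, Gao et al. 2020). Castillo et al. (2015) place a prior directly on subspaces, and Abramovich and Grinshtein (2010) obtain smaller risks for collinear designs under further assumptions on the design and the coefficients. The rate $k\log(ep/k)$ is optimal for nearly orthogonal designs, but it can exceed the minimax risk of a given design by an unbounded factor.

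In this article we settle the question, up to absolute constants, for normal regression with known variance and no intercept. We start from the power-conditional-expected-posterior (PCEP) prior of Fouskakis and Ntzoufras (2013), who centre a $g$-prior at the fit to random imaginary data. Their imaginary data are independent of the model, and the random centre averages out to an ordinary $g$-prior. We show that this is a real loss. On some designs, no mixture of centred $g$-priors attains the minimax rate, whatever dilution prior accompanies it (Theorem 3). If the imaginary data also select the model, and the procedure is repeated and checked against a further imaginary sample, the minimax rate is attained on every design (Theorem 1).

Several ingredients are borrowed. Averaging posteriors over imaginary data is due to Pérez and Berger (2002). Weighting a model by the chance that it best fits pure noise is the tessellation proposal of George (2010). Markov chains driven by imaginary samples underlie the integral priors of Cano et al. (2008). The link between minimax risk and local entropy goes back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Our upper bounds follow the prior-mass and testing scheme of Ghosal et al. (2000), who also build rate-optimal priors on nets. The prior of Theorem 1 needs no nets and no knowledge of the entropy or minimax risk of the design.

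The article is organized as follows. Section 2 defines the benchmark and Section 3 the class of centred $g$-priors. Section 4 constructs the new priors and Section 5 bounds their risk. Section 6 gives the impossibility theorem, and Section 7 discusses the limits of the results. All proofs are in the Appendix.

## 2 The role of the design in multiplicity

Let $X$ be any $n\times p$ matrix and let
$$
y=\theta+\sigma\xi,\qquad \xi\sim N_n(0,I_n),
$$
with $\sigma$ known. For a set $S$ of columns, $V_S$ is their span and $P_S$ is the orthogonal projection on it. We also call $V=V_S$ a model, and write $P_V$ for $P_S$. The empty model is $\{0\}$. Put $k_{\max}=\operatorname{rank}X$ and
$$
T_k=\bigcup_{|S|\le k}V_S,\qquad
R_k=R_k(X)=\sigma^{-2}\inf_{\hat\theta}\sup_{\theta\in T_k}E_\theta\|\hat\theta-\theta\|^2 .
$$
Since $T_k$ is a cone, $R_k$ does not depend on $\sigma$. For $k\le k_{\max}$ the set $T_k$ contains a $k$-dimensional subspace, so $R_k\ge k$.

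Throughout, $B(x,u)$ is a closed Euclidean ball and $d(x,A)$ is the distance from $x$ to $A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $e^{\Delta_k}$ be the smallest integer such that, for all $\theta\in T_k$ and $u>0$, the set $T_k\cap B(\theta,u)$ is covered by that many balls of radius $u/2$ centred in $T_k$. The next lemma is the classical local entropy argument, specialized to cones.

**Lemma 1.** *Let $\hat\theta_k$ be the least squares estimator over $T_k$. Then*
$$
\Delta_k\le C(1+R_k)\qquad\text{and}\qquad
R_k\le\sigma^{-2}\sup_{\theta\in T_k}E_\theta\|\hat\theta_k-\theta\|^2\le C(1+\Delta_k).
$$

**Example.** Let the columns be the geometric sequences $(1,t,\dots,t^{n-1})^T$ for $p$ distinct values $t\in[-1/2,1/2]$. The rank is $\min(n,p)$, yet $R_k\le Ck$ for all $n$, $p$ and $k\ge1$. This design has no multiplicity to pay for.

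Both statements are proved in Appendix A.

## 3 Random imaginary data and centred $g$-priors

We describe priors by the law of the mean vector $\mu=X\beta$. A *mixture of centred $g$-priors* is a prior of the form
$$
\Pi=\int N_n(0,\,g\sigma^2P_S)\,W(dS,dg), \tag{1}
$$
where $W$ is any probability distribution on pairs $(S,g)$ with $0\le g<\infty$. It may depend on $X$, $\sigma$ and the target size $k$ in any way, and it may charge models of every size.

Conditionally on $\sigma$, this class contains the Zellner–Siow, hyper-$g$ and robust priors, with arbitrary model probabilities. Power-expected-posterior priors also have this form (Fouskakis and Ntzoufras 2022). So does the elliptical Laplace prior of Gao et al. (2020), which is a normal scale mixture.

The PCEP prior belongs to the class too. Take the empty model as reference, power parameter $\delta$, and a baseline $g$-prior with parameter $g_0$. With $w=g_0/(g_0+\delta)$, the construction is
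$$
y^*\sim N_n(0,\delta\sigma^2I_n),\qquad
\mu\mid y^*,S\sim N_n(wP_Sy^*,\,w\delta\sigma^2P_S). \tag{2}
$$
Integrating out $y^*$ gives the centred $g$-prior with $g=\delta w(1+w)$.

## 4 Dilution expected-posterior methodology

### 4.1 Prior distribution

We modify (2), with $w=1$, in two ways. The imaginary data may be generated from any current mean $x$, and they select the model. One *move* from $x$ is defined as follows.

1. Draw $y^*\sim N_n(x,\delta\sigma^2I_n)$.
2. Draw $k\in\{0,1,\dots\}$ with probability $2^{-k-1}$, and replace it by $\min(k,k_{\max})$. Let $V$ be the $k$-dimensional model closest to $y^*$, which is almost surely unique.
3. Draw $\mu\sim N_n(P_Vy^*,\delta\sigma^2P_V)$.

Let $Q_x$ be the law of $\mu$. Start at $0$ and make $j$ moves, where $j\in\{0,1,\dots\}$ has probability $2^{-j-1}$. The law $\Pi_0$ of the final point satisfies
$$
\Pi_0\ \ge\ \tfrac12\int Q_x\,\Pi_0(dx). \tag{3}
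$$
We then check whether one further imaginary sample reproduces this point. Put
$$
a(x)=\int\exp\big(-\|\mu-x\|^2/\sigma^2\big)\,Q_x(d\mu).
$$
The *dilution expected-posterior* (DEP) prior is
$$
\Pi^{DEP}(dx)\ \propto\ a(x)\,\Pi_0(dx). \tag{4}
$$

To sample from (4), draw $x\sim\Pi_0$ and $\mu\sim Q_x$, and keep $x$ with probability $\exp(-\|\mu-x\|^2/\sigma^2)$. An attempt uses two moves on average. It succeeds with probability at least $1/4$, because $\Pi_0(\{0\})\ge1/2$ and $a(0)\ge1/2$. A draw therefore costs at most eight best-subset fits on average.

### 4.2 Model probabilities for the PCEP prior

One may prefer to keep the closed-form Bayes factors of a fixed $g$-prior, such as the PCEP prior. The same idea then gives model probabilities.

From a model $V$, draw $x\sim N_n(0,g\sigma^2P_V)$, make one move from $x$, and pass to the model selected in that move. Start at the empty model and make $j$ such transitions with probability $2^{-j-1}$. Let $\pi_0$ be the law of the final model, and put
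$$
\pi(V)\ \propto\ \pi_0(V)\inf_{x\in V}a(x),\qquad
\Pi^{g}=\sum_V\pi(V)\,N_n(0,g\sigma^2P_V). \tag{5}
$$

### 4.3 Specification of prior parameters

We fix $\delta=512$ in the moves. This value is convenient for the proofs and has not been optimized. The DEP prior then has no free parameter.

Both (4) and (5) depend on $X$ only through the collection of subspaces $V_S$. Rescaling covariates, or adding any number of copies of them, changes neither the prior nor the posterior of $\mu$. The probability of a subspace may be divided in any way among the subsets that span it.

## 5 Behaviour of the posterior risk

For a prior $\Pi$, define
$$
\mathcal R(\theta,\Pi)=E_\theta\int\|\mu-\theta\|^2\,\Pi(d\mu\mid y),
$$
where $\Pi(\cdot\mid y)$ is the ordinary posterior. By Jensen's inequality, this bounds the risk of the model-averaged estimate $\bar\mu(y)=\int\mu\,\Pi(d\mu\mid y)$.

**Theorem 1.** *In the model of Section 2, for every $n$, $p$, $X$ and $\theta\in\mathbb R^n$,*
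$$
\mathcal R(\theta,\Pi^{DEP})\le C\min_{0\le k\le k_{\max}}\Big\{d(\theta,T_k)^2+\sigma^2\big(1+R_k(X)\big)\Big\}.
$$
*In particular, $\sup_{\theta\in T_k}\mathcal R(\theta,\Pi^{DEP})\le C\sigma^2R_k(X)$ for all $1\le k\le k_{\max}$.*

There is no condition on the correlations, on the size of the coefficients or on the relation between $n$ and $p$. The true mean need not belong to any model.

**Theorem 2.** *In the model of Section 2, for every $n$, $p$, $X$, $\theta\in\mathbb R^n$ and $g\ge1$,*
$$
\mathcal R(\theta,\Pi^{g})\le C\min_{0\le k\le k_{\max}}\Big\{d(\theta,T_k)^2+\sigma^2\big(1+R_k(X)+k\log g\big)\Big\}+C\,\frac{\|\theta\|^2}{g}.
$$

The default PCEP prior has $g\approx2n$. For $\theta\in T_k$ with $\|\theta\|^2=O(n\sigma^2)$, the bound is then of order $\sigma^2(1+R_k+k\log n)$. This is the BIC penalty plus the multiplicity of the design.

Both theorems follow from one lemma, proved in Appendix B.

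**Lemma 2.** *Let $\sigma=1$, let $\nu$ be a probability measure on $\mathbb R^n$, and let the prior $\Pi$ be proportional to a measure $\Lambda$ with $\Lambda(dx)\le a(x)\nu(dx)$. Suppose that, for some $H\ge1$,*
$$
\Lambda\big(B(\theta,\sqrt H)\big)\ \ge\ e^{-H}\int e^{-\|x-\theta\|^2/\delta}\,\nu(dx). \tag{6}
$$
*Then $\mathcal R(\theta,\Pi)\le CH$.*

Condition (6) expresses dilution: no nearby group of models may greatly outweigh the neighbourhood of $\theta$. It is supplied by (3), since a heavy group near $\theta$ generates imaginary data that pass some of its mass to that neighbourhood. The factor $a$ downweights points that the data could not tell apart from their many neighbours. Appendix C gives the details.

## 6 Comparison between the DEP prior and mixtures of $g$-priors

The term $k\log g$ in Theorem 2 might seem to be a defect of fixing $g$, or of the particular weights (5). The next result shows that no choice of weights and hyperpriors achieves the guarantee of Theorem 1.

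**Theorem 3.** *There are absolute constants $c,C,N_0$ with the following property. Let $k\ge3$, $N\ge\max(k^2,N_0)$, $p=2N+k+1$ and $n=p+3k$. There is an $n\times p$ design $X$ of full column rank such that, in the model of Section 2,*
$$
R_k(X)\le Ck,
$$
*while the posterior mean $\bar\mu$ under every prior of the form (1) satisfies*
$$
\sup_{\theta\in T_k}E_\theta\|\bar\mu-\theta\|^2\ \ge\ c\,\sigma^2k\log p .
$$

On this design the DEP prior has risk of order $\sigma^2k$. The prior of Gao et al. (2020), which makes no adjustment for near-redundancy, has the form (1) and attains the rate $\sigma^2k\log(ep/k)$. Thus, within the class (1), the best dilution prior for this design gains at most a constant factor.

The reason is geometric. A centred $g$-prior gives the same density to all points of a model at a given distance from the origin. At that distance, the model carries a single weight wherever it competes. In our design, one model $G$ passes close to each of many rivals, at a different place for each. Every rival needs a weight comparable to that of $G$, or it is overwhelmed at that place. But all the rivals share one covariate, and along that covariate their weights add up. The model $G$ also passes close to this covariate, where it is overwhelmed in turn. The proof, in Appendix D, also rules out escaping by using larger models or by cancellation in the posterior mean.

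The unfavourable means in the proof have a large signal-to-noise ratio, and this is necessary. For $\rho\ge1$, Theorem 2 with $g=\rho^2$ gives risk of order $\sigma^2(R_k+k\log\rho)$ on $T_k\cap B(0,\rho\sigma)$.

## 7 Discussion

Measured by minimax prediction risk, the dilution problem has no general solution in terms of model probabilities and hyperpriors for centred $g$-priors. Redundancy is local: a model can have many near copies at some values of its coefficients and none at others. Random imaginary data allow the prior to respond to this, once they are allowed to choose the model.

The results have limits. The variance is known, and the constants are large. Sampling from the DEP prior requires best-subset fits, and we give no efficient algorithm for its posterior. The theorems concern prediction, and we make no claim about consistent identification of the true subset. The design in Theorem 3 is built for the purpose, and mixtures of $g$-priors may be adequate for many others. The most natural next step is to extend Theorem 1 to unknown $\sigma$.

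# Appendix

By scaling, we take $\sigma=1$. We use four standard facts about $\xi\sim N_n(0,I_n)$; for the first three see Boucheron et al. (2013).

- *Dudley's bound.* If a bounded set $A$ is covered by $N(u)$ balls of radius $u$, then $E\sup_{x\in A}\langle\xi,x\rangle\le C\int_0^\infty\sqrt{\log N(u)}\,du$.
- *Concentration.* If $f$ is $L$-Lipschitz, then $P(f(\xi)\ge Ef(\xi)+u)\le e^{-u^2/(2L^2)}$.
- *Poincaré's inequality.* For smooth $f$, $\operatorname{Var}f(\xi)\le E\|\nabla f(\xi)\|^2$.
- *Anderson's (1955) inequality.* If $f$ is a centred normal density and $K$ is convex and symmetric, then $\int_Kf(x+v)\,dx\le\int_Kf(x)\,dx$ for every $v$.

We also use a change of measure. Let $A$ be an event determined by an observation from $N_n(x,\tau^2I_n)$ and independent randomization. The Cauchy–Schwarz inequality gives
$$
P_x(A)\ \ge\ P_{x'}(A)^2\,e^{-\|x-x'\|^2/\tau^2}. \tag{7}
$$

## A Proof of Lemma 1 and of the Example

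**Proof of Lemma 1.** Put $R=1+R_k$. Fix $\theta\in T_k$ and $u>0$, and let $\tau^2=u^2/(32R)$. At noise level $\tau$, some estimator has risk at most $\tau^2R=u^2/32$ on $T_k$. Under each $z\in T_k$, it falls in $B(z,u/4)$ with probability at least $1/2$.

Take points $z$ of $T_k\cap B(\theta,u)$ at mutual distances greater than $u/2$. The balls $B(z,u/4)$ are disjoint. By (7), under $\theta$ the estimator falls in each with probability at least $e^{-32R}/4$. There are therefore at most $4e^{32R}$ such points. A maximal set of them is a cover of radius $u/2$, so $\Delta_k\le32R+\log4$.

For the second claim, iterate the definition of $\Delta_k$. The set $T_k\cap B(\theta,2u)$ is covered by $e^{j\Delta_k}$ balls of radius $2^{1-j}u$. By Dudley's bound,
$$
Z_u=\sup\{\langle\xi,x-\theta\rangle:x\in T_k\cap B(\theta,2u)\}
$$
has mean at most $C_0u\sqrt{\Delta_k}$, with $C_0$ absolute. Least squares satisfies $\|\hat\theta_k-\theta\|^2\le2\langle\xi,\hat\theta_k-\theta\rangle$. Hence $u<\|\hat\theta_k-\theta\|\le2u$ implies $Z_u\ge u^2/2$. For $u\ge4C_0\sqrt{\Delta_k}$, concentration bounds the probability of this by $e^{-u^2/128}$. Summing over $u=2^j\cdot4C_0\sqrt{1+\Delta_k}$, $j\ge0$, gives the result. ∎

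**Proof of the Example.** Identify vectors with power series in $z$ modulo $z^n$, so that the columns are $1/(1-tz)$. For $x,\theta\in T_k$ we can write $x-\theta=F/G$, where $\deg F<2k$ and $G=\prod_{j=1}^{2k}(1-t_jz)$ with $|t_j|\le1/2$.

Round each $t_j$ to a grid of mesh $1/(100k)$ in $[-1/2,1/2]$, obtaining $\tilde G$. There are at most $2^{102k}$ possible $\tilde G$. Each factor of $G/\tilde G$ differs from $1$ by a series whose coefficients have $\ell_1$ norm at most $1/(50k)$. So $G/\tilde G-1$ has $\ell_1$ norm at most $e^{1/25}-1<1/8$, and
$$
\|F/\tilde G-(x-\theta)\|\le\|x-\theta\|/8 .
$$
Thus $(T_k\cap B(\theta,u))-\theta$ lies within $u/8$ of a union of at most $2^{102k}$ subspaces of dimension at most $2k$. In each subspace, cover the ball of radius $u$ by $17^{2k}$ balls of radius $u/8$. This gives a cover of radius $u/4$, and moving its centres into $T_k$ gives one of radius $u/2$. So $\Delta_k\le Ck$, and Lemma 1 applies. ∎

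## B Proof of Lemma 2

Let $A=\int e^{-\|x-\theta\|^2/\delta}\nu(dx)$, and let $L_x$ be the likelihood ratio of $x$ to $\theta$. Consider the shell $F=\{x:u<\|x-\theta\|\le2u\}$. Since $\delta=512$,
$$
\nu(F)\le Ae^{u^2/128}. \tag{B.1}
$$
Let $F'$ be the set of $x\in F$ with $Q_x(B(x,u/8))\ge e^{-u^2/64}$. On $F\setminus F'$ we have $a(x)\le2e^{-u^2/64}$.

*A cover of $F'$.* For $z\in F'$, inequality (7) gives $Q_\theta(B(z,u/8))\ge e^{-5u^2/128}$. A subset of $F'$ with mutual distances greater than $u/4$ therefore has at most $e^{5u^2/128}$ points. Let $\mathcal Z$ be a maximal such subset.

*A test.* Let $\psi$ be the indicator that $\langle y-\theta,z-\theta\rangle>\frac{3u}{8}\|z-\theta\|$ for some $z\in\mathcal Z$. Then
$$
E_\theta\psi\le e^{5u^2/128-9u^2/128}=e^{-u^2/32}.
$$
Each $x\in F'$ is within $u/4$ of some $z\in\mathcal Z$, and then $\langle x-\theta,z-\theta\rangle\ge\frac{3u}{4}\|z-\theta\|$. Hence $E_x(1-\psi)\le e^{-9u^2/128}$. By Fubini's theorem and (B.1),
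$$
E_\theta\Big[(1-\psi)\int_FL_x\,\Lambda(dx)\Big]\le\big(2e^{-u^2/64}+e^{-9u^2/128}\big)\nu(F)\le3Ae^{-u^2/128}.
$$

*The denominator.* Let $\tilde\Lambda$ be $\Lambda$ restricted to $B(\theta,\sqrt H)$ and normalized. Since $E_\theta L_x^{-1}=e^{\|x-\theta\|^2}$, Jensen's inequality gives $E_\theta(\int L_x\,d\tilde\Lambda)^{-1}\le e^H$. By (6) and Markov's inequality,
$$
P_\theta\Big(\int L_x\,\Lambda(dx)\le Ae^{-H-u^2/256}\Big)\le e^{H-u^2/256}.
$$

The last three displays give $E_\theta\Pi(F\mid y)\le5e^{H-u^2/256}$. Summing over the shells with $u=u_j=2^j\sqrt{512H}$, $j\ge0$,
$$
\mathcal R(\theta,\Pi)\le512H+\sum_{j\ge0}20u_j^2e^{-u_j^2/512}\le CH. \qquad∎
$$

## C Proofs of Theorems 1 and 2

Fix $k\le k_{\max}$, and let $Q^k_x$ be the law of a move made with this value of $k$. It is supported on $T_k$, and $Q_x\ge2^{-k-1}Q_x^k$. For $x\in T_k$, Lemma 1 and $k\le R_k$ give
$$
\int\|\mu-x\|^2Q^k_x(d\mu)=E\|P_Vy^*-x\|^2+\delta k\le C(1+R_k).
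$$
So there is $\rho_k^2=C(1+R_k)$ such that
$$
Q^k_x(B(x,\rho_k))\ge\tfrac12,\qquad a(x)\ge2^{-k-2}e^{-\rho_k^2}\qquad(x\in T_k). \tag{C.1}
$$

Let $\theta_k$ be a point of $T_k$ nearest to $\theta$. Put $d=\|\theta-\theta_k\|$ and $U=T_k\cap B(\theta_k,\rho_k)$. Applying (7) from $\theta_k$ to $\theta$, and again from $\theta$ to $x$, gives
$$
Q^k_x(U)\ge\tfrac1{16}\,e^{-2d^2/\delta}\,e^{-\|x-\theta\|^2/\delta}\qquad(x\in\mathbb R^n). \tag{C.2}
$$
In both proofs, $A$ denotes the integral in (6).

**Proof of Theorem 1.** Take $\nu=\Pi_0$ and $\Lambda=a\nu$. By (3) and (C.2), $\nu(U)\ge2^{-k-6}e^{-2d^2/\delta}A$. By (C.1),
$$
\Lambda(U)\ge2^{-2k-8}e^{-\rho_k^2-2d^2/\delta}A .
$$
Since $U\subset B(\theta,d+\rho_k)$, condition (6) holds with $H=C(d^2+1+R_k)$. Apply Lemma 2 and minimize over $k$. ∎

**Proof of Theorem 2.** Take
$$
\nu=\sum_V\pi_0(V)N_n(0,gP_V),\qquad
\Lambda=\sum_V\pi_0(V)\big(\inf_Va\big)N_n(0,gP_V),
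$$
so that $\Lambda\le a\nu$. Let $\mathcal V$ be the set of $k$-dimensional models that meet $U$. The law $\pi_0$ dominates one half of its image under a transition. A move of size $k$ that ends in $U$ has selected a model in $\mathcal V$. So (C.2) gives
$$
\pi_0(\mathcal V)\ge2^{-k-6}e^{-2d^2/\delta}A .
$$

For $V\in\mathcal V$, the ball $B(P_V\theta,\sqrt k)$ lies in $B(\theta,d+\rho_k+\sqrt k)$. Its probability under $N_n(0,gP_V)$ is at least
$$
e^{-\|\theta\|^2/(2g)}P(g\chi_k^2\le k)\ \ge\ \tfrac12\,g^{-k/2}e^{-\|\theta\|^2/(2g)} .
$$
The first bound follows by translating the normal density and using the symmetry of the ball. The second follows by rescaling, from $g\ge1$ and $P(\chi^2_k\le k)\ge1/2$.

Together with (C.1), this gives (6) with $H=C(d^2+1+R_k+k\log g+\|\theta\|^2/g)$. Apply Lemma 2 and minimize over $k$. ∎

## D Proof of Theorem 3

### D.1 The design

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $f=k^{-1/2}\sum_je_j$. Choose unit vectors $c_1,\dots,c_N$ such that any $k$ of $e_1,\dots,e_k,f,c_1,\dots,c_N$ are linearly independent. Choose $h_1,\dots,h_N\in\mathbb R^{2k}$ such that any $2k$ of them are linearly independent. Generic choices have these properties.

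For $\varepsilon>0$, let $X_0$ be the $3k\times p$ matrix with the following columns in $\mathbb R^k\times\mathbb R^{2k}$.

| Label | Column |
|---|---|
| $j\in G=\{1,\dots,k\}$ | $(e_j,0)$ |
| $0$ | $(f,0)$ |
| $i+$, for $1\le i\le N$ | $(\varepsilon c_i,h_i)$ |
| $i-$, for $1\le i\le N$ | $(0,-h_i)$ |

The design is
$$
X=\begin{pmatrix}X_0\\ \eta I_p\end{pmatrix},\qquad\eta>0 .
$$
It has full column rank. In D.2 we prove $R_k\le Ck$ for every $\varepsilon$, once $\eta$ is small enough. In D.3–D.5 we prove the lower bound for all sufficiently small $\varepsilon$ and $\eta$. Choosing first $\varepsilon$ and then $\eta$ proves the theorem.

### D.2 The minimax risk

*Every vector has at most $2^{3k+1}$ representations $X_0\beta$ in which $\beta$ has at most $k$ nonzero entries.*

Indeed, the second block of $X_0\beta$ is $\sum_i(\beta_{i+}-\beta_{i-})h_i$, with at most $k$ nonzero terms. So the differences $\beta_{i+}-\beta_{i-}$ are the same in all representations. Let $\Gamma$ be the set of $i$ where they are nonzero; then $|\Gamma|\le k$. Call the part of the support of $\beta$ that lies in $G\cup\{0\}\cup\{i\pm:i\in\Gamma\}$ its pattern. There are at most $2^{3k+1}$ patterns.

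Suppose two representations share a pattern of size $m$. Their difference $b$ satisfies $b_{i+}=b_{i-}$ for all $i$, and
$$
\sum_{j\in G}b_je_j+b_0f+\varepsilon\sum_ib_{i+}c_i=0 .
$$
The pattern contributes at most $m$ nonzero terms. Outside $\Gamma$, columns are used in pairs, so each representation contributes at most $(k-m)/2$ further terms. The relation thus involves at most $k$ vectors, and $b=0$. This proves the claim. It also shows that any $k$ columns of $X_0$ are independent.

Now fix $\theta\in T_k$ and $u>0$. Let $\mathcal S$ be the collection of $k$-sets $S$ for which $V_S$ meets $B(\theta,u)$. For each, choose $\beta^S$ supported on $S$ with $X\beta^S\in B(\theta,u)$.

The family $(\beta^S)$ solves the homogeneous linear system $X_0\beta^S=X_0\beta^{S'}$, $S,S'\in\mathcal S$, up to errors of norm $2u$. There are finitely many possible collections $\mathcal S$. Hence there is $\kappa$, depending only on $X_0$, and an exact solution $(\tilde\beta^S)$, with $\tilde\beta^S$ supported on $S$, such that $\|\tilde\beta^S-\beta^S\|\le\kappa u$. By the claim, the $\tilde\beta^S$ take at most $2^{3k+1}$ values.

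Let $X\beta$ be any point of $V_S\cap B(\theta,u)$. Then $\|X_0(\beta-\beta^S)\|\le2u$, so $\|\beta-\beta^S\|\le\kappa u$ after enlarging $\kappa$. If $\eta\le1/(16\kappa)$, the last $p$ coordinates $\eta\beta$ lie within $u/8$ of one of $2^{3k+1}$ points. The first $3k$ coordinates lie in a ball of radius $u$, which is covered by $17^{3k}$ balls of radius $u/8$.

This covers $T_k\cap B(\theta,u)$ by $2^{3k+1}17^{3k}$ balls of radius $u/4$. Moving their centres into $T_k$ gives $\Delta_k\le Ck$, and Lemma 1 gives $R_k\le Ck$.

### D.3 Consequences of a small risk

Let $r=ck\log p$, where the absolute constant $c\le1$ is chosen at the end. Take $N_0$ large enough that $r\ge k$. Suppose that a prior of the form (1) satisfies
$$
E_\theta\|\bar\mu-\theta\|^2\le r\qquad\text{for all }\theta\in T_k .
$$
We derive a contradiction. Put
$$
t^2=200r,\qquad D^2=100(r+\sqrt{rn}),\qquad M=2t,\qquad\rho=M/\eta .
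$$
Below, $k$ and $N$ are fixed, and $o(\cdot)$ refers to $\varepsilon,\eta\to0$, uniformly over the prior. Note that $\rho\to\infty$.

Let $\phi$ be the standard normal density on $\mathbb R^n$, and let $m_{S,g}$ be the density of $N_n(0,I_n+gP_S)$. Define
$$
Z_\theta(\xi)=\int\frac{m_{S,g}(\theta+\xi)}{\phi(\xi)}\,dW
=\int e^{\langle\xi,\mu-\theta\rangle-\|\mu-\theta\|^2/2}\,\Pi(d\mu),
\qquad \ell(\theta)=E\log Z_\theta(\xi).
$$
Given $(S,g)$, the posterior of $\mu$ is $N_n(\gamma P_Sy,\gamma P_S)$ with $\gamma=g/(1+g)$. So the posterior mean and covariance grow at most polynomially in $y$, which justifies the expectations and the integration by parts below.

*Concentration.* We have $\nabla\log Z_\theta(\xi)=\bar\mu(\theta+\xi)-\theta$. The Poincaré and Chebyshev inequalities give
$$
P\big(|\log Z_\theta(\xi)-\ell(\theta)|>5\sqrt r\big)\le\tfrac1{25}\qquad(\theta\in T_k). \tag{D.1}
$$

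*Nearby points.* For $v=\theta'-\theta$, the ratio $Z_{\theta'}(\xi)/Z_\theta(\xi)$ is the posterior mean, given $y=\theta+\xi$, of $\exp(\langle v,\mu-\theta-\xi\rangle-\|v\|^2/2)$. By Jensen's inequality,
$$
\ell(\theta')\ge\ell(\theta)-\sqrt r\,\|\theta'-\theta\|-\tfrac12\|\theta'-\theta\|^2\qquad(\theta\in T_k). \tag{D.2}
$$

*Posterior spread.* The Jacobian of $\bar\mu$ is the posterior covariance. For any set $J$ of coordinates, Gaussian integration by parts gives
$$
E_\theta\operatorname{tr}\operatorname{Cov}(\mu_J\mid y)=E\langle\xi_J,(\bar\mu-\theta)_J\rangle\le\sqrt{r|J|}.
$$
Hence
$$
E_\theta\int\|(\mu-\theta)_J\|^2\,\Pi(d\mu\mid y)\le r+\sqrt{r|J|}\qquad(\theta\in T_k). \tag{D.3}
$$

Fix $\theta\in T_k$ with $\|\theta\|=\rho$, and a set $J$ with $|J|\le k$. Call $(S,g)$ *good* for $y=\theta+\xi$ if
$$
E[\|\mu-\theta\|^2\mid y,S,g]\le D^2\quad\text{and}\quad E[\|(\mu-\theta)_J\|^2\mid y,S,g]\le t^2 .
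$$
Apply (D.3) to all $n$ coordinates and to $J$. The other pairs then have expected posterior probability at most $1/50$, so
$$
P\big(\text{the good pairs contribute at least half of }Z_\theta(\xi)\big)\ge\tfrac{24}{25}. \tag{D.4}
$$

The event $\|\xi\|\le5\sqrt n$ also has probability at least $24/25$. On it, every good pair has the following properties, where $z=\gamma P_Sy\in V_S$:
$$
\|z-\theta\|\le D,\qquad\|(z-\theta)_J\|\le t,\qquad
\frac1{1+g}\le\frac{D+5\sqrt n}{\rho},\qquad|S|\le2D^2 . \tag{D.5}
$$
The third follows from $\gamma(\rho+5\sqrt n)\ge\|z\|\ge\rho-D$. The fourth follows from $\gamma|S|\le D^2$ and $\gamma=1-o(1)$.

*Moving within a model.* Suppose $x-x'\in V_S$. Then
$$
\log\frac{m_{S,g}(x+\xi)}{m_{S,g}(x'+\xi)}=-\frac{\|x\|^2-\|x'\|^2+2\langle x-x',\xi\rangle}{2(1+g)} .
$$
Suppose also that $\big|\|x\|^2-\|x'\|^2\big|\le D^2$, that $\|x-x'\|=o(\rho)$, that $\|\xi\|\le5\sqrt n$, and that $g$ satisfies the third bound in (D.5). Then the right side is $o(1)$, and so
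$$
\tfrac12\le\frac{m_{S,g}(x+\xi)}{m_{S,g}(x'+\xi)}\le2 . \tag{D.6}
$$

### D.4 Each rival must carry as much weight as the shared covariate

Let $s=\lfloor(k-1)/2\rfloor$, so that $s\ge k/4$. Let $I$ range over the $s$-subsets of $\{1,\dots,N\}$, and put $c_I=s^{-1/2}\sum_{i\in I}c_i$. Define four coefficient vectors, each with at most $k$ nonzero entries.

- $\beta^0$ has entry $1$ at label $0$.
- $\beta^G$ equals $f$ on $G$.
- $\beta^{G,I}$ equals $f+\varepsilon c_I$ on $G$.
- $\beta^I$ has entry $1$ at label $0$, and entries $s^{-1/2}$ at the labels $i\pm$ with $i\in I$.

Let $\theta^0,\theta^G,\theta^{G,I},\theta^I\in T_k$ be the corresponding points $\rho X\beta/\|X\beta\|$. In each case $X\beta=(f,0,0)+o(1)$. So these points are within $o(\rho)$ of one another, and their last $p$ coordinates are $(1+o(1))M\beta$.

Moreover, $X_0\beta^0=X_0\beta^G$ and $X_0\beta^{G,I}=X_0\beta^I$. In each pair the coefficient vectors are at distance at most $2+o(1)$. Using $\big\|x/\|x\|-x'/\|x'\|\big\|^2\le\|x-x'\|^2/(\|x\|\|x'\|)$, we get
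$$
\|\theta^0-\theta^G\|\le3M,\qquad\|\theta^{G,I}-\theta^I\|\le3M .
$$
Since $M^2=800r$, inequality (D.2) gives
$$
\ell(\theta^G)\ge\ell(\theta^0)-Cr,\qquad\ell(\theta^I)\ge\ell(\theta^{G,I})-Cr . \tag{D.7}
$$

To compare $\theta^G$ with $\theta^{G,I}$, apply (D.5) at $\theta^G$. Take for $J$ the single coordinate with label $0$ among the last $p$. For a good pair, write $z=\rho Xb$ with $b$ supported on $S$. The last $p$ coordinates of $z$ are $Mb$, so
$$
|b_0|\le t/M=\tfrac12,\qquad\|b\|\le2+D/M .
$$
For $j\in G$, the $j$th coordinate of $(z-\theta^G)/\rho$ is $o(1)$. That is,
$$
b_j+k^{-1/2}b_0+\varepsilon\sum_ib_{i+}\langle c_i,e_j\rangle=k^{-1/2}+o(1).
$$
Hence $b_j\ge\frac12k^{-1/2}-o(1)>0$. Every good $S$ therefore contains $G$, and $\theta^{G,I}-\theta^G\in V_S$.

By (D.4) and (D.6), $Z_{\theta^{G,I}}(\xi)\ge Z_{\theta^G}(\xi)/4$ with probability at least $23/25$. Applying (D.1) at both points gives $\ell(\theta^{G,I})\ge\ell(\theta^G)-10\sqrt r-\log4$. With (D.7), we conclude that
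$$
\ell(\theta^I)\ge\ell(\theta^0)-Cr\qquad\text{for every }I. \tag{D.8}
$$

### D.5 The weights of the rivals add up at the shared covariate

Let $Z^0(\xi)$ be the part of $Z_{\theta^0}(\xi)$ contributed by pairs with $0\in S$, and put
$$
K=\big\{\xi:\ \|\xi\|\le5\sqrt n,\ \ Z^0(\xi)\le e^{\ell(\theta^0)+5\sqrt r}\big\}.
$$
By (D.1), $P(\xi\in K)\ge23/25$.

If $0\in S$, then $\theta^0\in V_S$, and $m_{S,g}(\theta^0+\xi)/\phi(\xi)$ is a constant multiple of
$$
\exp\Big(-\frac{\langle\theta^0,\xi\rangle}{1+g}+\frac\gamma2\|P_S\xi\|^2\Big).
$$
This function is convex. It is unchanged when the component of $\xi$ orthogonal to $\theta^0$ changes sign. So every section of $K$ by a hyperplane orthogonal to $\theta^0$ is convex and symmetric about the axis $\mathbb R\theta^0$.

Let $\mathcal C_I$ be the nonrandom set of pairs $(S,g)$ such that

- $S$ contains $0$ and more than $s/2$ of the labels $i+$ with $i\in I$;
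- $d(\theta^I,V_S)\le D$;
- the last two bounds in (D.5) hold.

Apply (D.5) at $\theta^I$, with $J$ the support of $\beta^I$ among the last $p$ coordinates. Among those coordinates, $z$ vanishes outside $S$. Hence a good pair has
$$
\sum_{j\notin S}(\beta^I_j)^2\le(1+o(1))\,t^2/M^2<\tfrac12 ,
$$
and so belongs to $\mathcal C_I$.

With probability at least $21/25$, we have $\xi\in K$, the event in (D.4) holds at $\theta^I$, and $\log Z_{\theta^I}(\xi)\ge\ell(\theta^I)-5\sqrt r$. Therefore
$$
\int_{\mathcal C_I}\int_Km_{S,g}(\theta^I+\xi)\,d\xi\,dW\ \ge\ \tfrac14e^{\ell(\theta^I)-5\sqrt r}. \tag{D.9}
$$

For $(S,g)\in\mathcal C_I$, let $v=\theta^I-P_S\theta^I$. Then $\|v\|\le D$ and $v\perp\theta^0$. So (D.6) applies with $x=\theta^I$ and $x'=\theta^0+v$, and
$$
\int_Km_{S,g}(\theta^I+\xi)\,d\xi\le2\int_Km_{S,g}(\theta^0+v+\xi)\,d\xi\le2\int_Km_{S,g}(\theta^0+\xi)\,d\xi . \tag{D.10}
$$
The last step is Anderson's inequality on each section of $K$. It applies because $\theta^0$ is an eigenvector of $I_n+gP_S$, so that on each such hyperplane $m_{S,g}$ is a multiple of a normal density centred on the axis.

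Now let $I$ be uniformly distributed. A set $S$ with $|S|\le2D^2$ contains at most $2D^2$ labels $i+$. Provided that $2D^2\le N$, a fixed pair therefore belongs to $\mathcal C_I$ with probability at most
$$
\binom{s}{\lceil s/2\rceil}\Big(\frac{2D^2}{N}\Big)^{\lceil s/2\rceil}\le q,\qquad q=\Big(\frac{8D^2}{N}\Big)^{s/2}.
$$
Averaging (D.9) and (D.10) over $I$ gives
$$
\tfrac14\min_Ie^{\ell(\theta^I)-5\sqrt r}\le2q\int_KZ^0(\xi)\phi(\xi)\,d\xi\le2q\,e^{\ell(\theta^0)+5\sqrt r}.
$$
By (D.8), it follows that $\log(1/q)\le C_1r$, where $C_1$ is absolute and does not depend on $c$.

Finally, $k\le\sqrt N$, $p\le4N$ and $n\le8N$. Hence $D^2\le CN^{3/4}\log N$. For $N\ge N_0$ this gives $N/(8D^2)\ge p^{1/5}$, and in particular $2D^2\le N$. So
$$
\frac{k\log p}{40}\le\log\frac1q\le C_1c\,k\log p .
$$
This is false for $c=\min\{1,1/(80C_1)\}$. Thus, for all sufficiently small $\varepsilon$ and $\eta$, no prior of the form (1) has risk at most $ck\log p$ throughout $T_k$. ∎
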